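# Sharp error bounds for the sequential multilinear Nyström algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the sequential multilinear Nyström (SMLN) algorithm of Bucci and Hashemi with Gaussian sketchings, and bound its expected error by the singular values of the matricizations of the original tensor. For tensors of order $d$ and target rank $\rho$, output rank $O(\rho)$ and core sketches of side $O(\rho+d)$ give the guarantee of the non-sequential algorithm up to a constant. The linear dependence on $d$ is necessary. For fixed output rank $r$ and oversampling $\ell$, we show that the worst-case squared error ratio grows with $d$ at the exact exponential rate $\max\{r/(\ell-1),\,(r+\ell)/(r+\ell-2)\}$.

## 1. Introduction

A Tucker approximation of a tensor $\mathcal A\in\mathbb R^{n_1\times\dots\times n_d}$ has the form
$$\mathcal A\approx\mathcal C\times_{k=1}^dF_k,\qquad \mathcal C\in\mathbb R^{r_1\times\dots\times r_d},\quad F_k\in\mathbb R^{n_k\times r_k}.$$
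The multilinear Nyström (MLN) algorithm [2, 3] computes one in a single pass over the data. Its sequential version SMLN [1] is faster, because it extracts the $k$th factor from a tensor whose first $k-1$ modes have already been compressed. We determine what this saving costs in accuracy.

For MLN with Gaussian sketchings, Sun et al. [3] bound the expected squared error by the trailing singular values of the matricizations, with a constant independent of $d$. The only bounds we know for the sequential method are deterministic: [1, Theorem 1] and its counterpart for tree tensor networks [4]. The former contains a product of up to $d-1$ norms of pseudoinverses. It also involves matricizations multiplied by Kronecker sketchings, whose effect is left open in [1]. Among related methods, the one-pass algorithm of [5] has a guarantee with Kronecker factors of size about $\rho d^2$ times a logarithmic factor, and the tensor train sketches of [6] have guarantees with embedding dimension about $\rho d$.

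We prove two results. Let $s=r+\ell$ be the side of the core sketch.

* Theorem 1 gives a bound of the same form as that of [3], in which the sequential compression costs a factor $\exp(O((\rho+d)/s))$. Thus $s=O(\rho+d)$ suffices, although Kronecker sketchings of this size need not be subspace embeddings.
* Theorem 2 identifies the exact exponential growth rate of the worst-case error in $d$, for every $\ell\ge2$. Its lower bound shows that the exponent $d/s$ in Theorem 1 is optimal up to a constant.

Unlike [1, Theorem 1], both results are specific to Gaussian sketchings. We do not optimize absolute constants.

## 2. Notations and preliminaries

We write $\mathcal A_k$ for the mode-$k$ matricization, $\times_k$ for the mode-$k$ product, $\circ$ for the outer product, and
$$\tau_k(\rho)^2=\sum_{j>\rho}\sigma_j(\mathcal A_k)^2 .$$
Each $\tau_k(\rho)$ is at most the error of the best approximation of multilinear rank $(\rho,\dots,\rho)$. The symbols $\preceq$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_{HS}$ denote the semidefinite order, the trace inner product and the Hilbert–Schmidt norm of a linear map. A *density matrix* is positive semidefinite with trace one. Gaussian matrices and vectors have independent standard normal entries unless stated otherwise.

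We use two standard facts.

**(G1)** If $G\in\mathbb R^{a\times b}$ is Gaussian, $a\ge b$, and $x$ is a unit vector, then $x^T(G^TG)^{-1}x$ has the law of $1/\chi^2_{a-b+1}$. Its $p$th moment is finite for $2p<a-b+1$, and its mean is $1/(a-b-1)$ for $a\ge b+2$.

**(G2)** A polynomial $P$ of degree at most two in Gaussian variables satisfies $\|P\|_{L^p}\le(p-1)\|P\|_{L^2}$ for $p\ge2$ [12, Chapter 5]. By Minkowski's inequality, this also holds for vector-valued $P$.

Let $\mathbb H=\mathbb R^{n_1}\otimes\dots\otimes\mathbb R^{n_m}\otimes\mathbb R^N$, where the last factor collects the modes that are not being sketched. We write $O^{[i]}$ for a matrix $O$ acting on mode $i$. If $U$ has $q$ orthonormal columns in $\mathbb H$, we define
$$\Lambda_i(O)=U^TO^{[i]}U\qquad\text{for symmetric }O\in\mathbb R^{n_i\times n_i}.$$

By padding with zeros we may assume $n_i\ge q$. Fixing all indices but the $i$th cuts $U$ into slices $U_j\in\mathbb R^{n_i\times q}$. Their polar decompositions $U_j=Z_jH_j$ satisfy $Z_j^TZ_j=I$, $\sum_jH_j^2=I$ and $\Lambda_i(W)=\sum_jH_j(Z_j^TWZ_j)H_j$. For positive definite $W_j$ we have
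$$\Big(\sum_jH_jW_jH_j\Big)^{-1}\preceq\sum_jH_jW_j^{-1}H_j. \tag{1}$$
To see this, sum $2(H_jx)^T(H_jz)-(H_jz)^TW_j(H_jz)\le(H_jx)^TW_j^{-1}(H_jx)$ over $j$ and maximize over $z$. The same argument applies with an expectation in place of the sum.

## 3. Sequential multilinear Nyström (SMLN)

Fix ranks $r_k$ and oversampling parameters $\ell_k\ge2$, and put
$$s_k=r_k+\ell_k,\qquad f_k=\frac{r_k}{\ell_k-1}.$$
SMLN draws independent Gaussian matrices $Y_k\in\mathbb R^{n_k\times s_k}$ and $X_k$, the latter with $r_k$ columns. Set
$$S_k=\frac{I\otimes Y_{k-1}\otimes\dots\otimes Y_1}{\sqrt{s_1\cdots s_{k-1}}},\qquad \Omega_k=\mathcal A_kS_kX_k,\qquad P_k=\Omega_k(Y_k^T\Omega_k)^\dagger Y_k^T .$$
The approximant is $\widehat{\mathcal A}=\mathcal A\times_{k=1}^dP_k$. The normalization of $S_k$ does not affect it. MLN corresponds to $S_k=I$.

Let $Q_k$ be an orthonormal basis of the range of $\Omega_k$, and let $\Pi_k=Q_kQ_k^T$ and $\Pi_k^\perp=I-\Pi_k$. Almost surely $Y_k^TQ_k$ has full column rank, so $P_k=Q_k(Y_k^TQ_k)^\dagger Y_k^T$ even when $\Omega_k$ is rank deficient.

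In this notation, [1, Theorem 1] reads
$$\|\mathcal A-\widehat{\mathcal A}\|_F\le\sum_{k=1}^d\|\Pi_k^\perp\mathcal A_kS_k\|_F\,\|I-P_k\|_2\prod_{i<k}\sqrt{s_i}\,\|(Y_i^TQ_i)^\dagger\|_2 . \tag{2}$$
The guarantee for MLN with $\ell_k>r_k$ is [3]
$$\mathbb E\|\mathcal A-\widehat{\mathcal A}_{\rm MLN}\|_F^2\le(1+\max_kf_k)\sum_{k=1}^d\Big(1+\frac{\rho_k}{r_k-\rho_k-1}\Big)\tau_k(\rho_k)^2,\qquad 1\le\rho_k\le r_k-2. \tag{3}$$
We quote these two bounds only for comparison.

## 4. Kronecker sketchings

A sketching of one mode can change the normalized second moments of a $q$-dimensional Gram matrix by about $q/s$. Treating $m$ modes separately therefore leads to $mq/s$. The next lemma shows that the modes cannot all be this sensitive at once.

The lemma adapts an idea from quantum information. Brandão, Piani and Horodecki [9] condition on measurements of some outputs of a channel to show that most of its outputs are nearly classical. The variables $\xi_i$ below are Gaussian analogues of the estimators of [10].

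**Lemma 1.** *Let $U$ have $q$ orthonormal columns in $\mathbb H$.*

*(a) Every unit vector $x\in\mathbb R^q$ satisfies $\sum_{i=1}^m\|\Lambda_i(\cdot)x\|_{HS}^2\le5q+2m$.*

*(b) There are a mode $i$, a random density matrix $D_i$ and a random $F\succeq0$ with $\mathbb EF=I$ such that the map $\Delta_i(O)=\Lambda_i(O)-\mathbb E[\langle D_i,O\rangle F]$ satisfies $\Delta_i(I)=0$ and $\|\Delta_i\|_{HS}^2\le5q^4/(2m)$.*

*Proof.* Let $g_i\in\mathbb R^{n_i}$ be independent Gaussian vectors and put $\mathcal G=g_1g_1^T\otimes\dots\otimes g_mg_m^T\otimes I$. Fix a unit vector $v\in\mathbb H$. Let $\widetilde{\mathbb E}$ be the expectation under the law with density $v^T\mathcal Gv$ relative to the Gaussian law.

For a tuple $\mathbf O=(O_1,\dots,O_m)$ of symmetric matrices, write $\|\mathbf O\|^2=\sum_i\|O_i\|_F^2$ and set
$$J\mathbf O=\sum_iO_i^{[i]}v,\qquad \xi_i=\tfrac12(g_i^TO_ig_i-\operatorname{tr}O_i),\qquad\xi=\sum_i\xi_i .$$
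Diagonalizing $O_i$ gives $\mathbb E[\xi_ig_ig_i^T]=O_i$ and $\mathbb E[\xi_i^2g_ig_i^T]=\frac12\|O_i\|_F^2I+2O_i^2$. Hence
$$\widetilde{\mathbb E}\,\xi_i\xi_j=\langle O_i^{[i]}v,O_j^{[j]}v\rangle\quad(i\ne j),\qquad\widetilde{\mathbb E}\,\xi_i^2=\tfrac12\|O_i\|_F^2+2\|O_i^{[i]}v\|^2\le\tfrac52\|O_i\|_F^2 .$$
In particular, $\|J\mathbf O\|^2\le\widetilde{\mathbb E}\xi^2$.

The marginal density of $(g_1,\dots,g_i)$ has the form $g_i^TB_ig_i$, where $B_i\succeq0$ depends only on $g_1,\dots,g_{i-1}$. Put $D_i=B_i/\operatorname{tr}B_i$, choosing any density matrix if $B_i=0$. The conditional mean of $\xi_i$ given $g_1,\dots,g_{i-1}$ is then $\langle D_i,O_i\rangle$. With $\mathbf D=(D_1,\dots,D_m)$, orthogonality of martingale differences gives
$$\widetilde{\mathbb E}\,(\xi-\langle\mathbf D,\mathbf O\rangle)^2\le\tfrac52\|\mathbf O\|^2 . \tag{4}$$

For (a), take $v=Ux$. By (4),
$$\|J\mathbf O\|^2\le5\|\mathbf O\|^2+2\,\widetilde{\mathbb E}\langle\mathbf D,\mathbf O\rangle^2 .$$
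The last term is a quadratic form of trace $2\widetilde{\mathbb E}\|\mathbf D\|^2\le2m$. So the $q$ largest eigenvalues of $J^TJ$ sum to at most $5q+2m$. This sum bounds $\|U^TJ\|_{HS}^2$, which is the quantity in (a).

For (b), replace $\mathbb R^N$ by $\mathbb R^N\otimes\mathbb R^q$ and take $v=\operatorname{vec}(U)/\sqrt q$. With $F=U^T\mathcal GU$, the density is $\operatorname{tr}F/q$. Also $\mathbb EF=I$ and $\mathbb E[\xi_iF]=\Lambda_i(O_i)$. Thus $\Delta_i(I)=0$ for every $i$. Using $\|F\|_F\le\operatorname{tr}F$ and (4),
$$\Big\|\sum_i\Delta_i(O_i)\Big\|_F=\big\|\mathbb E[(\xi-\langle\mathbf D,\mathbf O\rangle)F]\big\|_F\le q\,\widetilde{\mathbb E}\,|\xi-\langle\mathbf D,\mathbf O\rangle|\le q\sqrt{5/2}\,\|\mathbf O\| .$$
The map on the left has rank at most $q^2$, so $\sum_i\|\Delta_i\|_{HS}^2\le5q^4/2$. Choose the mode with the smallest term. ∎

**Proposition 1.** *Let $S=s_1^{-1/2}Y_1\otimes\dots\otimes s_m^{-1/2}Y_m\otimes I$, with independent Gaussian $Y_i\in\mathbb R^{n_i\times s_i}$. Let $U$ have $q$ orthonormal columns in $\mathbb H$, and put $K=U^TSS^TU$. If $s:=\min_is_i\ge3q/2+8$, then for both signs*
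$$\mathbb E\operatorname{tr}K^{\pm2}\le q\gamma,\qquad\mathbb E\|K^{\pm1}-I\|_F^2\le q(\gamma-1),\qquad\gamma=e^{C_0(q+m)/s},$$
*where $C_0$ is an absolute constant.*

*Proof.* Since $\mathbb EK=I$, Jensen's inequality gives $\mathbb E\operatorname{tr}K^{\pm1}\ge q$. The second claim therefore follows from the first. To prove the first, we shrink all modes concurrently, one dimension at a time.

*One step.* Let the current matrix have full column rank. Write it as $\bar UK^{1/2}$, where $\bar U$ has orthonormal columns and $K$ now denotes the current Gram matrix. A step in mode $i$, of current size $n>s_i$, applies $\sqrt{n/(n-1)}\,\Theta^T$ to that mode. Here $\Theta$ is a uniformly random $n\times(n-1)$ matrix with orthonormal columns.

We have $\Theta\Theta^T=I-uu^T$ with $u$ uniform on the sphere. Defining $\Lambda_i$ from $\bar U$, the new Gram matrix is
$$K'=K^{1/2}RK^{1/2},\qquad R=\tfrac n{n-1}(I-M),\qquad M=\Lambda_i(uu^T),\qquad\mathbb EM=I/n .$$
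The inequality $\operatorname{tr}(AB)^2\le\operatorname{tr}A^2B^2$ for symmetric matrices gives
$$\operatorname{tr}(K')^{\pm2}\le\operatorname{tr}(K^{\pm2}R^{\pm2}). \tag{5}$$

Put $\mu=\|(I-M)^{-1}\|_2$ and $z_j=Z_j^Tu$. Inequality (1) with $W_j=I-z_jz_j^T$ gives
$$\mu\le1+\sum_j\frac{\|H_jz_j\|^2}{1-\|z_j\|^2}.$$
After diagonalizing each $H_j$, this sum is a nonnegative combination, with total weight $q$, of variables distributed as the ratio of independent $\chi_1^2$ and $\chi^2_{n-q}$ variables. Therefore
$$\|\mu\|_{L^4}\le1+\frac{105^{1/4}q}{n-q-8}\le8 .$$
In particular, $K'$ is almost surely invertible.

Let $x$ be a unit vector and write $u=g/\|g\|$ with $g$ Gaussian. Apply (G2) to $\|g\|^2Mx$. Since $u$ and $\|g\|$ are independent, we obtain $(\mathbb E\|Mx\|^4)^{1/2}\le9\,\mathbb E\|Mx\|^2$. Moreover,
$$(I-M)^{-2}\preceq I+2M+3\mu^2M^2,\qquad(1-1/n)^2(1+2/n)\le1 .$$
By Cauchy–Schwarz, $x^T(\mathbb ER^{-2})x\le1+3\cdot8^2\cdot9\;\mathbb E\|Mx\|^2$. Expanding the square gives $\mathbb ER^2\preceq I+4\,\mathbb EM^2$. So for both signs
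$$\mathbb ER^{\pm2}\preceq I+1728\,\mathbb EM^2 . \tag{6}$$
Finally, the identity $\mathbb E(u^TBu)^2=(2\|B\|_F^2+(\operatorname{tr}B)^2)/(n(n+2))$ for symmetric $B$, applied to each coordinate of $Mx$, yields
$$n^2\,\mathbb E\|Mx\|^2\le1+2\|\Lambda_i(\cdot)x\|_{HS}^2 . \tag{7}$$

Fix a sign and let $\Phi=\operatorname{tr}K^{\pm2}$. Call mode $i$ active if its current size $\nu_i$ exceeds $s_i$, and let $\Phi_i'$ be the value of $\Phi$ after a step in that mode. Suppose $a$ modes are active, and merge the others into $\mathbb R^N$. Then (5)–(7) and Lemma 1(a) give, for an absolute constant $C_1$,
$$\sum_{i\text{ active}}\nu_i^2\,(\mathbb E\Phi_i'-\Phi)\le C_1(q+a)\,\Phi . \tag{8}$$

*The order of the steps.* Pad the $m$ modes with zeros to a common large size $n_0$. Draw in advance an independent $\Theta$ for every mode and size. Independently of these matrices, let an active mode of size $\nu_i$ wait an exponential time of rate $\nu_i^2$ before its next step.

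Put $\omega=\sum_{i\text{ active}}\nu_i^2$ and $c=C_1(q+a)$. The time $t$ until the next step is exponential of rate $\omega$. Independently of $t$, that step occurs in mode $i$ with probability $\nu_i^2/\omega$. By (8), conditionally on the past,
$$\mathbb E[e^{-ct}\Phi']=\frac1{\omega+c}\sum_{i\text{ active}}\nu_i^2\,\mathbb E\Phi_i'\le\Phi .$$
Let $t_i$ be the time at which mode $i$ reaches size $s_i$. Iterating over the finitely many steps gives
$$\mathbb E[e^{-L}\Phi_{\rm final}]\le q,\qquad L=C_1\Big(q\max_it_i+\sum_it_i\Big).$$
Operations on different modes commute, so $\Phi_{\rm final}$ is independent of the waiting times. Jensen's inequality then gives $\mathbb E\Phi_{\rm final}\le qe^{\mathbb EL}$.

We have $\mathbb Et_i\le\sum_{n>s}n^{-2}\le1/s$ and
$$\mathbb Ee^{s^2t_i/2}\le\prod_{n>s}\Big(1-\frac{s^2}{2n^2}\Big)^{-1}\le e^s .$$
Thus $\mathbb E\max_it_i\le2(s+\log m)/s^2$. Since $q\le s$, it follows that $\mathbb EL\le3C_1(q+m)/s$.

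*The Gaussian limit.* The composite sketching of mode $i$ is $\sqrt{n_0/s_i}$ times a uniformly random $n_0\times s_i$ matrix with orthonormal columns. As $n_0\to\infty$, its first $n_i$ rows converge in law to $s_i^{-1/2}Y_i$. The function $\Phi$ is nonnegative and lower semicontinuous if we set $\operatorname{tr}K^{-2}=\infty$ for singular $K$. Hence the bound passes to the limit. ∎

The averaging over eigenvalues is essential. Take the columns of $U$ to be $e_j^{\otimes(m+1)}$, $j\le q$. Then $K$ is diagonal, and its entries are independent products of $m$ variables $\chi^2_s/s$. Let $q=m\to\infty$ with $s/m$ fixed. The logarithm of each entry tends to a nondegenerate normal law, so $\lambda_{\min}(K)\to0$ in probability. A subspace embedding argument is therefore not available at $s=O(q+m)$.

## 5. Analysis of SMLN

In SMLN, $Q_k$ depends on the same matrices $Y_i$, $i<k$, that define the earlier projections. We first show that this dependence can be confined to the quantities
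$$\varepsilon_k=\mathbb E\|\Pi_k^\perp\mathcal A_k\|_F^2 .$$

**Lemma 2.** *If $\lambda\ge1$ and $\lambda>\max_kf_k$, then*
$$\mathbb E\|\mathcal A-\widehat{\mathcal A}\|_F^2\le\sum_{k=1}^d\lambda^{d-k}\Big(1+\frac{\lambda f_k}{\lambda-f_k}\Big)\varepsilon_k .$$

*Proof.* Condition on $X_1,\dots,X_k$ and $Y_1,\dots,Y_{k-1}$, and let $r'\le r_k$ be the rank of $\Omega_k$. As in the matrix case [8], we write
$$P_k=\Pi_k+Q_k(Y_k^TQ_k)^\dagger Y_k^T\Pi_k^\perp ,$$
where $Y_k^TQ_k$ and $Y_k^T\Pi_k^\perp$ are independent. By (G1), fixed matrices $B$ and $T$ satisfy
$$\mathbb E_{Y_k}\|B-P_kT\|_F^2=\|B-\Pi_kT\|_F^2+\frac{r'}{s_k-r'-1}\|\Pi_k^\perp T\|_F^2 . \tag{9}$$
Take $B=\mathcal A_k$ and $T=(\mathcal A\times_{i<k}P_i)_k$, and put $E=\mathcal A_k-T$. The right side is at most
$$\|\Pi_k^\perp\mathcal A_k\|_F^2+\|\Pi_kE\|_F^2+f_k\|\Pi_k^\perp\mathcal A_k-\Pi_k^\perp E\|_F^2 .$$
For $\lambda>f$ we have $f\|a-b\|^2\le\lambda\|b\|^2+\frac{\lambda f}{\lambda-f}\|a\|^2$. So the last display is at most
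$$\lambda\|E\|_F^2+\Big(1+\frac{\lambda f_k}{\lambda-f_k}\Big)\|\Pi_k^\perp\mathcal A_k\|_F^2 .$$
Take expectations and iterate over $k$. ∎

Next we average over $X_k$, following the range finder analysis of [7]. Fix $k$, and drop the subscript from $S_k$, $X_k$ and $r_k$. Let $1\le\rho\le r-2$, with $\rho\le s_i$ for $i<k$. Let $V$ contain the $\rho$ leading right singular vectors of $\mathcal A_k$. Denote the others by $w_j$, $j>\rho$, and their singular values by $\sigma_j$.

The matrix $K_V=V^TSS^TV$ is almost surely invertible, by (1) applied one mode at a time. Decompose
$$S^Tw_j=S^TV\beta_j+y_j,\qquad\beta_j=K_V^{-1}V^TSS^Tw_j ,$$
so that $y_j$ is orthogonal to the range of $S^TV$. With $G=V^TSX$, which has full row rank,
$$\|\Pi_k^\perp\mathcal A_k\|_F^2\le\|\mathcal A_k-\Omega_kG^\dagger V^T\|_F^2=\sum_{j>\rho}\sigma_j^2\big(1+\|\beta_j^T+y_j^TXG^\dagger\|^2\big).$$
Given $S$, the vector $y_j^TX$ is independent of $G$. Hence (G1) yields
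$$\varepsilon_k\le\sum_{j>\rho}\sigma_j^2\;\mathbb E\Big[1+\|\beta_j\|^2+\frac{\|y_j\|^2\operatorname{tr}K_V^{-1}}{r-\rho-1}\Big]. \tag{10}$$
If $\operatorname{rank}\mathcal A_k\le\rho$, the same argument with a basis $V$ of the row space gives $\varepsilon_k=0$.

### 5.1. The expected error

**Theorem 1.** *There is an absolute constant $C$ with the following property. Put $\bar s_k=\min_{i<k}s_i$, with $\bar s_1=\infty$. Assume $\ell_k\ge r_k+2$, $1\le\rho_k\le r_k-2$ and $\bar s_k\ge3\rho_k+8$ for all $k$. Then every tensor $\mathcal A$ satisfies*
$$\mathbb E\|\mathcal A-\widehat{\mathcal A}\|_F^2\le\sum_{k=1}^d\frac1{1-f_k}\Big[\kappa_k\Big(1+\frac{\rho_k}{r_k-\rho_k-1}\Big)\tau_k(\rho_k)^2+(\kappa_k-1)\,\rho_k\,\sigma_{\rho_k+1}(\mathcal A_k)^2\Big],$$
*where $\kappa_k=\exp\big(C(\rho_k+k)/\bar s_k\big)$.*

*Proof.* By Lemma 2 with $\lambda=1$, it suffices to bound $\varepsilon_k$ by the expression in brackets. For $k=1$ we have $S=I$, and this is (10).

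Let $k\ge2$. Write $\rho=\rho_k$, $\tau=\tau_k(\rho)$ and $\gamma=\exp(C_0(2\rho+k)/\bar s_k)$. We have $\|y_j\|\le\|S^Tw_j\|$. By Cauchy–Schwarz and Proposition 1 with $q=1$ and $q=\rho$,
$$\mathbb E\big[\|y_j\|^2\operatorname{tr}K_V^{-1}\big]\le\big(\mathbb E\|S^Tw_j\|^4\big)^{1/2}\big(\rho\,\mathbb E\operatorname{tr}K_V^{-2}\big)^{1/2}\le\rho\gamma . \tag{11}$$

We bound the $\beta_j$ in groups. Splitting the spectrum into blocks is a standard device in stable rank estimates [11]. Divide the $w_j$ into consecutive blocks of $\rho$ vectors, the last possibly shorter. For one block $V'$, put $U=[V,V']$ and $K=U^TSS^TU$, partitioned accordingly. The $\beta_j$ of this block are the columns of $B=K_{11}^{-1}K_{12}$. We claim that
$$\|B\|_F\le a+b,\qquad a=\|K-I\|_F,\quad b=\|K^{-1}-I\|_F . \tag{12}$$

Let $\Sigma=K_{22}-K_{21}K_{11}^{-1}K_{12}$ and $N=B\Sigma^{-1}B^T$. Block inversion gives
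$$(K^{-1})_{11}=K_{11}^{-1}+N,\qquad(K^{-1})_{12}=-B\Sigma^{-1}.$$
Since $K_{11}^{-1}\succeq2I-K_{11}$, the first identity gives $0\preceq N\preceq(K^{-1}-I)_{11}+(K-I)_{11}$. Hence $\|N\|_F\le a+b$. The second identity gives $\operatorname{tr}N\le b\|B\|_F$.

The matrix $N'=\Sigma^{-1/2}B^TB\Sigma^{-1/2}$ has the same nonzero eigenvalues as $N$. As $\Sigma\preceq K_{22}$,
$$\|B\|_F^2=\langle\Sigma,N'\rangle\le\operatorname{tr}N'+\langle K_{22}-I,N'\rangle\le b\|B\|_F+a(a+b).$$
This quadratic inequality implies (12).

Proposition 1 with $q\le2\rho$ now gives $\mathbb E\|B\|_F^2\le8\rho(\gamma-1)$. In every block after the first, the largest $\sigma_j^2$ is at most the average over the preceding block. Summing over blocks,
$$\sum_{j>\rho}\sigma_j^2\,\mathbb E\|\beta_j\|^2\le8(\gamma-1)(\rho\sigma_{\rho+1}^2+\tau^2). \tag{13}$$
Insert (11) and (13) in (10). With $C=16C_0$ we have $1+8(\gamma-1)\le\gamma^8\le\kappa_k$, which gives the claim. ∎

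Theorem 1 involves only the singular values of the matrices $\mathcal A_k$. As the oversampling grows, it tends to the same limit as the MLN bound (3). If $\ell_k\le r_k+1$ for some $k$, the same estimate of $\varepsilon_k$ can be inserted in Lemma 2 with $\lambda>\max_kf_k$.

### 5.2. The worst-case error

Now take $r_k=r$ and $\ell_k=\ell$ for all $k$, and put $s=r+\ell$ and $f=r/(\ell-1)$. Let $\Gamma_d$ be the smallest constant such that
$$\mathbb E\|\mathcal A-\widehat{\mathcal A}\|_F^2\le\Gamma_d\sum_{k=1}^d\tau_k(\rho)^2$$
for all tensors of order $d$ and of any size.

**Theorem 2.** *Let $\rho\ge2$, $r\ge\rho+2$ and $\ell\ge2$, and set*
$$\theta=\max\Big\{\frac r{\ell-1},\ \frac s{s-2}\Big\}.$$
*There are $c,C'>0$, depending only on $\rho,r,\ell$, such that for all $d\ge2$*
$$\frac cd\,\theta^d\le\Gamma_d\le e^{C'\sqrt d}\,\theta^d .$$
*In particular $\Gamma_d^{1/d}\to\theta$. Moreover,*
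$$\Gamma_d\ge\frac{\rho}{2(r-\rho-1)}\Big(\frac s{s-2}\Big)^{d-2}. \tag{14}$$

*Proof.* In this proof, $C_2,C_3,C_4$ depend only on $\rho,r,\ell$. Note that $s\ge\rho+4\ge6$.

*Upper bound.* Let $S$ be a Kronecker sketching of $m$ modes as in Proposition 1, with all $s_i=s$. Let $\varphi_m$ be the smallest constant such that
$$\mathbb E\big[\|S^Tw\|^2\operatorname{tr}(V^TSS^TV)^{-1}\big]\le\varphi_m\|w\|^2\operatorname{tr}(V^TV)^{-1}$$
for all dimensions, all $w\in\mathbb H$, and all $V$ with $\rho$ linearly independent columns. Clearly $\varphi_0=1$. We show that
$$\varphi_m\le\Big(\frac s{s-2}+\frac{C_2}{\sqrt m}\Big)\varphi_{m-1}. \tag{15}$$

Assume $\|w\|=1$. Apply Lemma 1(b) to $U=V(V^TV)^{-1/2}$, and sketch first the mode $i$ that it provides. Put
$$W=Y_iY_i^T/s,\qquad K=\Lambda_i(W),\qquad\alpha=w^TW^{[i]}w .$$
After this step, $\|w\|^2$ becomes $\alpha$ and $\operatorname{tr}(V^TV)^{-1}$ becomes $\langle(V^TV)^{-1},K^{-1}\rangle$. The remaining $m-1$ modes contribute a factor at most $\varphi_{m-1}$. So (15) follows if every unit vector $x$ satisfies
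$$\mathbb E[\alpha\,x^TK^{-1}x]\le\frac s{s-2}+\frac{C_2}{\sqrt m}. \tag{16}$$

Write $\mathbb E'$ for the expectation over the auxiliary pair $(D_i,F)$ with $W$ fixed. Put $K_c=\mathbb E'[\langle D_i,W\rangle F]$ and $\delta=\|\Delta_i(W)\|_F$. Then
$$K_c=K-\Delta_i(W)\preceq(1+\delta\|K^{-1}\|_2)K .$$
Together with (1) for $H=F^{1/2}$, this gives
$$x^TK^{-1}x\le(1+\delta\|K^{-1}\|_2)\,\psi,\qquad\psi=\mathbb E'\frac{x^TFx}{\langle D_i,W\rangle}. \tag{17}$$

The variable $\alpha$ is an average of terms $a^TWa$ over unit vectors $a$. By convexity, $\psi$ is at most an average of terms $1/(b^TWb)$ over unit vectors $b$. Neither averaging measure depends on $W$. Splitting $a$ along $b$ and its orthogonal complement gives
$$\mathbb E\frac{a^TWa}{b^TWb}=(a^Tb)^2+\big(1-(a^Tb)^2\big)\frac s{s-2}\le\frac s{s-2}.$$
Therefore $\mathbb E[\alpha\psi]\le s/(s-2)$.

It remains to bound $\mathbb E[\alpha\,\psi\,\|K^{-1}\|_2\,\delta]$.

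* The averaging representations bound $\|\alpha\|_{L^{20}}$ and, since $s>5$, also $\|\psi\|_{L^{5/2}}$.
* By (1) and (G1), the $L^2$ norm of $\operatorname{tr}K^{-1}$ is at most $\rho\,\|s/\chi^2_{s-\rho+1}\|_{L^2}$. This is finite because $s-\rho+1\ge5$.
* We have $\Delta_i(W)=\Delta_i(W-I)$, and $\mathbb E\langle W-I,O\rangle^2=2\|O\|_F^2/s$ for symmetric $O$. Hence $\mathbb E\delta^2\le5\rho^4/(sm)$, and (G2) gives $\|\delta\|_{L^{20}}\le C_3/\sqrt m$.

Since $\frac1{20}+\frac25+\frac12+\frac1{20}=1$, Hölder's inequality and (17) prove (16). Iterating (15) gives
$$\varphi_m\le\Big(\frac s{s-2}\Big)^me^{2C_2\sqrt m}.$$

In (10) we have $\|\beta_j\|^2\le\|S^TV\beta_j\|^2\operatorname{tr}K_V^{-1}$ and $\|S^TV\beta_j\|^2+\|y_j\|^2=\|S^Tw_j\|^2$. Consequently
$$\varepsilon_k\le(1+\rho\,\varphi_{k-1})\,\tau_k(\rho)^2 .$$
Apply Lemma 2 with $\lambda=\theta(1+1/d)$. Then $\lambda^{d-k}\le e\,\theta^{d-k}$ and $\lambda f/(\lambda-f)\le(d+1)f$, which proves the upper bound.

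*Lower bound (14).* For $t\ge1$ and $n\ge r$, take
$$\mathcal A=t\,e_1^{\circ(d-2)}\circ\sum_{j=1}^\rho e_j\circ e_j+\frac1{\sqrt n}\,e_2^{\circ(d-2)}\circ\sum_{j=\rho+1}^{\rho+n}e_j\circ e_j .$$
Then $\tau_k(\rho)=0$ for $k\le d-2$, and $\tau_{d-1}(\rho)=\tau_d(\rho)=1$.

The rows of $\mathcal A_{d-1}S_{d-1}$ are orthogonal, because mode $d$ has not yet been sketched. Hence
$$\Omega_{d-1}=\begin{bmatrix}ta\,G_1\\ b\,G_2/\sqrt n\end{bmatrix}.$$
Here $G_1\in\mathbb R^{\rho\times r}$ and $G_2\in\mathbb R^{n\times r}$ are Gaussian, and $a^2$ and $b^2$ are products of $d-2$ independent variables $\chi_s^2/s$. All four are independent.

The mode-$(d-1)$ fibers of $\widehat{\mathcal A}$ lie in the range of $\Omega_{d-1}$. So $\|\mathcal A-\widehat{\mathcal A}\|_F^2$ is at least $t^2$ times the trace of the leading $\rho\times\rho$ block of $\Pi_{d-1}^\perp$. By the Woodbury identity, this equals
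$$\operatorname{tr}\Big(t^{-2}I+\frac{a^2}{b^2}\,G_1(G_2^TG_2/n)^{-1}G_1^T\Big)^{-1}.$$
As $t,n\to\infty$, it tends to $(b^2/a^2)\operatorname{tr}(G_1G_1^T)^{-1}$. The mean of this limit is $(s/(s-2))^{d-2}\rho/(r-\rho-1)$. Fatou's lemma gives (14).

*Lower bound with rate $f$.* Take $\mathcal A=n^{-1/2}\sum_{j=1}^ne_j^{\circ d}$, and let $n\to\infty$ with $d$ fixed. Put $\mathcal T^{(k)}=\mathcal A\times_{i\le k}P_i$.

Let $k\le d-1$. The matrix $\mathcal A_kS_k$ almost surely has $n$ nonzero orthogonal rows, so $\Omega_k$ has rank $r$. The matricization $T=(\mathcal T^{(k-1)})_k$ also has orthogonal rows. Their squared norms are $h_j/n$, where $h_j=\prod_{i<k}\|P_ie_j\|^2$. Now
$$\|P_ie_j\|^2\le1+\|(Y_i^TQ_i)^\dagger\|_F^2\,\|Y_i^T\Pi_i^\perp e_j\|^2 .$$
Conditionally on $X_1,\dots,X_i,Y_1,\dots,Y_{i-1}$, the two factors are independent. By (G1) and $\ell+1>5/2$, their moments of order $5/4$ are bounded uniformly in $n$. Thus $\mathbb Eh_j^{5/4}\le C_4^d$, and
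$$\mathbb E\|\Pi_kT\|_F^2\le\frac rn\,\mathbb E\max_jh_j\le\frac rn\,(nC_4^d)^{4/5}\to0 .$$

Identity (9) with $B=0$ therefore gives $\mathbb E\|\mathcal T^{(k)}\|_F^2\ge f\,\mathbb E\|\mathcal T^{(k-1)}\|_F^2-o(1)$ for $k\le d-1$. In the last mode $\Omega_d\ne0$ almost surely, so (9) gives
$$\mathbb E\|\widehat{\mathcal A}\|_F^2\ge\frac1s\,\mathbb E\|\mathcal T^{(d-1)}\|_F^2\ge\frac{f^{d-1}}s-o(1).$$
Since $\|\mathcal A\|_F=1$ and $\sum_k\tau_k(\rho)^2\le d$, we obtain $d\,\Gamma_d+1\ge f^{d-1}/(2s)$.

By (14), $\Gamma_d$ is bounded below by a positive constant, so the added $1$ can be absorbed. The two lower bounds together give $\Gamma_d\ge c\,\theta^d/d$. ∎

**Corollary 1.** *Let $\rho,d\ge2$, $r=4\rho+1$ and $\ell\ge2r+1$. With the absolute constant $C$ of Theorem 1,*
$$\tfrac16\,e^{2(d-2)/s}\le\Gamma_d\le4\,e^{C(2\rho+d)/s}.$$
*Thus $\Gamma_d$ stays bounded over a family of such parameters if and only if $(\rho+d)/s$ does.*

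*Proof.* The lower bound follows from (14) and $s/(s-2)\ge e^{2/s}$. For the upper bound, apply Theorem 1 with $\rho_k=2\rho$. This is allowed because $s\ge12\rho+4\ge6\rho+8$. We have $1/(1-f)\le2$, and the expression in brackets is at most
$$2\kappa_k\big(\tau_k(2\rho)^2+\rho\,\sigma_{2\rho+1}(\mathcal A_k)^2\big)\le2\kappa_k\,\tau_k(\rho)^2 .\qquad∎$$

We close by comparing these results with (2) and (3). For large Gaussian sketchings, $s\|(Y_i^TQ_i)^\dagger\|_2^2$ is close to $(1-\sqrt{r/s})^{-2}$. The product in (2) therefore stays bounded only when $s$ is at least of order $rd^2$, whereas Corollary 1 requires only order $r+d$. For the choice $\ell=r/2$ used in the experiments of [1], the square of that product grows by a factor of about $30$ per mode when $r$ is large. The true worst-case rate is then about $2$.

For $\ell>r$, the MLN bound (3) has a constant independent of $d$, while for SMLN the rate is exactly $s/(s-2)$. The sequential compression thus has an unavoidable worst-case cost, of about $1+2/s$ per mode. For a given $s$, this rate does not depend on the rank.
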